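# Decentralized Neural Voltage Control Has No Spurious Local Minima on Matched Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-agent reinforcement learning (MARL) trains one neural voltage controller per inverter by local search. Decentralized control is nonconvex, so this search might stop at a poor policy even with perfect critics. We rule this out for linearized droop-controlled grids whose filter time constants are matched to the load noise. For quadratic costs, every local minimum is optimal among all measurable local voltage feedback laws. This holds for every topology and coupling strength, and for networks of any width, depth and activation that have a linear skip connection. The proof uses an exact identity that interpolates between any policy and the optimum through random nearby policies. We then show that regular stable equilibria of $\kappa$-hop network-aware training are globally optimal up to an error per agent that is exponentially small in $\kappa$, uniformly in the grid size. Small mismatch is tolerated, while a three-bus example shows that large mismatch creates spurious minima.

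## I. Introduction

As distributed generations (DGs) multiply, their inverters take over much of the task of voltage regulation. A primary droop loop stabilizes each inverter, and a secondary controller adjusts its voltage reference. In decentralized secondary control, this adjustment uses only local measurements, although it affects the whole grid.

Xu, Zheng and Qu [1] proposed the scalable network-aware (SNA) framework for training such controllers. Each neural actor is guided by the critics within $\kappa$ hops. They bound the change that this truncation causes in the actor objective, and argue that the actors can therefore optimize global welfare. That conclusion needs a further step, because even the untruncated objective could have bad local minima.

This step is a central difficulty of decentralized control. Nonlinear policies can beat linear ones in linear-quadratic-Gaussian problems [2], and structured controller design is NP-hard in general [3]. Most guarantees for networked MARL concern stationary points [4], [5]. Global guarantees have required weak interactions and strong entropy regularization [6], or have assumed gradient domination [7]. Benign landscapes are known for centralized linear controllers [8], [9] and for special distributed linear problems, including quadratically invariant ones [10]. For voltage control, Dong and Cui [11] use network symmetry to compute exact gradients of linear gains locally, but do not establish global optimality.

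In this paper, we prove global optimality from a physical condition that we call matching. It places no restriction on the lines, and each DG can meet it by tuning its own filter. The main contributions are as follows:

1. On a matched grid with quadratic cost, the best nonlinear local voltage feedback is affine (Theorem 1). For slope-limited policies, affine feedback remains exactly optimal under a mismatch whose allowed size does not depend on the number of DGs (Theorem 4).
2. Every local minimum over neural actors with a skip connection is globally optimal (Theorem 2). Neither overparameterization nor smoothness is needed. For smooth strongly convex costs, local minima are optimal up to a factor that depends only on the cost.
3. Regular stable equilibria of SNA training are within $O((\kappa+1)\rho^{\kappa+1})$ per agent of the global optimum, where $\rho<1$ is set by the line and droop coefficients (Theorem 3).

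The closest antecedent of Theorem 2 is Shamir's result that local minima of residual networks are no worse than linear predictors in supervised learning [12]. There the data distribution is fixed, whereas here every actor changes the distribution seen by all the others. Our main identity adapts the rotation of two independent copies used to prove Gaussian extremality [13], [14]. Theorem 1 combines statistical linearization [15] with the Cramér–Rao inequality. Convexity over linear gains is known for symmetric systems [16].

Section II formulates the problem, and Section III gives preliminaries. Section IV presents the results, Section V examines their assumptions, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Inverter-based Voltage Control Problem

Consider $N$ DGs on an undirected graph. Let $\mathcal L$ be its Laplacian, weighted by line susceptances, and let $v_i$ be the voltage deviation at bus $i$. We use the reduced droop model [17]
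$$\tau_i\dot v_i=-v_i+V_i^{\rm ref}-n_iq_i .$$
The linearized reactive power $q_i$ is the sum of $(\mathcal Lv)_i$, a mean load $p_i$, and white load noise of intensity $\sigma_i^2$.

Put $M=\operatorname{diag}(\tau_i/n_i)$, $d_i=1/n_i$, $L=\mathcal L+\operatorname{diag}(d_i)$ and $u_i=-V_i^{\rm ref}/n_i$. Then
$$M\,dv=-\big(Lv+p+u(v)\big)\,dt+\sqrt2\,M^{1/2}S\,dW, \tag{1}$$
where $W$ is a standard Brownian motion. For independent loads, $S$ is diagonal with $S_{ii}^2=\sigma_i^2n_i/(2\tau_i)$. A general matrix $S$ allows correlated loads.

### B. Policies and Objective

A **policy** is a map $u(v)=(u_1(v_1),\dots,u_N(v_N))$ with measurable, locally bounded components. Only the buses in a set $\mathcal A$ have secondary controllers, and $u_i\equiv0$ elsewhere. Write $z=(v,u(v))$. The objective is the stationary cost
$$J(u)=\mathbb E\,\ell(z),\qquad \ell(z)=v^\top Qv+u^\top Ru, \tag{2}$$
where $Q\succ0$, and $R\succ0$ is diagonal.

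Agent $i\in\mathcal A$ uses an actor $u_i(\cdot\,;\theta_i)$. We write $J(\theta)$ for the resulting cost.

**Definition 1.** The actors are *affinely closed* if, for every $\theta_i$, there is a continuous map $\Psi_i$ defined near $(1,0,0,0)$ such that $\Psi_i(1,0,0,0)=\theta_i$ and
$$u_i\big(x;\Psi_i(\alpha,a,k,b)\big)=\alpha\,u_i(\alpha x+a;\theta_i)+kx+b. \tag{3}$$

Every network of the form
$$u_i(x)=w_2^\top\phi(w_1x+b_1)+k_0x+b_0$$
is affinely closed, whatever its inner layers $\phi$ are. Indeed, (3) is realized by replacing $(w_1,b_1,w_2,k_0,b_0)$ with
$$(\alpha w_1,\ b_1+aw_1,\ \alpha w_2,\ \alpha^2k_0+k,\ \alpha k_0a+\alpha b_0+b).$$

### C. Justification for the Matching Condition

We call the grid **matched** if $S$ is a positive multiple of the identity. After a common rescaling of $v$, $u$ and $p$, we take $S=I$.

For independent loads, matching means that $\sigma_i^2n_i/\tau_i$ is the same at every bus. Once this constant is fixed, each DG can choose $\tau_i$ from its own data. Matching also holds with identical filters when load variances are proportional to ratings and droop coefficients are inversely proportional to ratings.

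## III. Preliminaries

### A. Stationary Law

On a matched grid, (1) is a Langevin diffusion with stationary law
$$\nu_u(dv)\propto e^{-V_u(v)}dv,\qquad V_u(v)=\tfrac12v^\top Lv+p^\top v+\sum_i\int_0^{v_i}u_i(x)\,dx. \tag{4}$$
A policy is **admissible** if $e^{-V_u}$ is integrable and $\mathbb E|z|^2<\infty$. Otherwise we set $J(u)=\infty$. Let $J^*$ be the infimum of $J$ over all policies on the matched grid.

### B. SNA Training

For diagonal $Q$, let $J_j=\mathbb E[Q_{jj}v_j^2+R_{jj}u_j^2]$, so that $J=\sum_jJ_j$. Let $\mathcal N_i^\kappa$ be the $\kappa$-hop neighborhood of $i$. We model SNA training by
$$\dot\theta_i=-g_i(\theta),\qquad g_i(\theta)=\sum_{j\in\mathcal N_i^\kappa}\nabla_{\theta_i}J_j(\theta). \tag{5}$$
This represents the mean actor update with ideal truncated critics. Conditioning critic $j$ on the voltages in $\mathcal N_j^\kappa$, under the stationary law, does not change its contribution to an actor in that neighborhood. In general, $g$ is not a gradient field.

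### C. Uniform Bounds

The following conditions are used only in Theorems 3 and 4. Throughout, $\|\cdot\|$ is the spectral norm.

**Assumption 1.** The matrix $Q$ is diagonal. For constants $d,B>0$,
$$Q_{ii},R_{ii},M_{ii}\in[1/B,B],\quad d_i\in[d,B],\quad |p_i|\le B,\quad w:=\max_i\mathcal L_{ii}\in(0,B].$$
The mismatch $\delta:=\|S-I\|$ is at most $1$.

The letter $C$ denotes positive constants that depend only on $d$ and $B$. In particular, they do not depend on $N$, $\kappa$ or the topology.

Let $\mathcal U$ be the set of policies for which all difference quotients of $x\mapsto d_ix+u_i(x)$ lie in $[d,B]$. Slope limits of this kind are used in stability-constrained voltage control [18].

A parameter $\theta$ is **regular** if the following hold:

- Each $\theta_i$ has dimension at most $B$.
- On a neighborhood of $\theta$, the policy lies in $\mathcal U$, and $u_i$ is $C^3$ in $(x,\theta_i)$ with derivatives of orders $0$ to $3$ bounded by $B(1+|x|)^3$.
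- Each $\Psi_i$ is $C^3$, and its first two derivatives at $(1,0,0,0)$ are bounded by $B$.

For a suitable $B$, this covers tanh networks with a skip connection, bounded size and weights, and slopes bounded away from the limits.

## IV. Methods and Main Results

### A. Affine Feedback Is Optimal

**Theorem 1.** *Suppose the grid is matched. Let $u$ be admissible, with $\mathbb Ez=(m,\bar u)$. There is a diagonal matrix $K$ such that $\tilde u(v)=\bar u+K(v-m)$ is an admissible policy with the same mean of $z$, and*
$$\operatorname{Cov}_{\tilde u}(z)\preceq\operatorname{Cov}_u(z).$$
*Equality holds only if $u=\tilde u$ almost everywhere. Moreover, $J$ has a unique minimizer $u^*$ up to null sets. It is affine, with positive gains on $\mathcal A$.*

*Proof.* Let $s=\nabla V_u=Lv+p+u(v)$, which is square integrable. Integration by parts along coordinate lines gives
$$\mathbb Es=0,\qquad \mathbb E[vs^\top]=I,\qquad \mathbb E[u_is_j]=0\quad(i\ne j).$$
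The last identity needs no derivative of $u_i$, since $u_i$ is constant in $v_j$. There are no boundary terms, because the functions being differentiated and their derivatives are integrable on almost every line.

Thus $K=\mathbb E[us^\top]$ is diagonal and vanishes outside $\mathcal A$. Also,
$$Lm+p+\bar u=0,\qquad P:=L+K=\mathbb E[ss^\top].$$
The matrix $P$ is positive definite because $\mathbb E[vs^\top]=I$. By (4), $\nu_{\tilde u}$ is Gaussian with mean $m$ and covariance $P^{-1}$. With $D=\mathbb E[zs^\top]=\begin{bmatrix}I\\K\end{bmatrix}$, we obtain
$$\operatorname{Cov}_u(z)-\operatorname{Cov}_{\tilde u}(z)=\operatorname{Cov}_u(z)-DP^{-1}D^\top=\operatorname{Cov}_u(z-DP^{-1}s)\succeq0.$$
Equality forces $v-m=P^{-1}s$ and $u-\bar u=KP^{-1}s$, so $u=\tilde u$.

It remains to optimize over affine policies. With $\tilde Q=Q+LRL$, their cost is $\ell(m,\bar u)+f(P)$, where
$$f(P)=\operatorname{tr}\big[(Q+KRK)P^{-1}\big]=\operatorname{tr}(\tilde QP^{-1})+\operatorname{tr}(RP)-2\operatorname{tr}(RL). \tag{6}$$
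The mean ranges, independently of $K$, over the affine space
$$\mathcal Z=\{(m,\bar u):Lm+p+\bar u=0,\ \bar u_i=0\text{ for }i\notin\mathcal A\}.$$
Both terms of the cost are strictly convex and coercive on their domains, so the minimizer exists and is unique. With $\Sigma=P^{-1}$, optimality of the gain $k_i$ for $i\in\mathcal A$ reads
$$R_{ii}=(\Sigma\tilde Q\Sigma)_{ii}. \tag{7}$$
Substituting $L\Sigma=I-K\Sigma$ gives $2R_{ii}k_i\Sigma_{ii}=(\Sigma(Q+KRK)\Sigma)_{ii}>0$. ∎

### B. An Exact Interpolation Identity

Theorem 1 identifies the optimum. We now show how to move toward it from any policy, using only the operations in (3).

Let $u^\circ(v)=\bar u+K(v-m)$ be an admissible affine policy with mean $\bar z=(m,\bar u)$. For any admissible $u$ and any $y\in\mathbb R^N$, put $\alpha=\cos t$, $\beta=\sin t$ and
$$u_i^{t,y}(x)=\bar u_i+\alpha\big[u_i\big(m_i+\alpha(x-m_i)-\beta y_i\big)-\bar u_i\big]+\beta k_i\big[\beta(x-m_i)+\alpha y_i\big].$$
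This policy is decentralized and vanishes outside $\mathcal A$. It is of the form (3), with arguments
$$\big(\alpha,\ \ (1-\alpha)m_i-\beta y_i,\ \ \beta^2k_i,\ \ (1-\alpha)\bar u_i-\beta^2k_im_i+\alpha\beta k_iy_i\big). \tag{8}$$

**Lemma 1.** *Suppose the grid is matched. Draw $v\sim\nu_u$ and $v^\circ\sim\nu_{u^\circ}$ independently, with state-action pairs $z$ and $z^\circ$. Define*
$$X=m+\alpha(v-m)+\beta(v^\circ-m),\qquad Y=-\beta(v-m)+\alpha(v^\circ-m).$$
*For almost every $y$, the policy $u^{t,y}$ is admissible and its stationary law is the law of $X$ given $Y=y$. Moreover,*
$$\big(X,u^{t,Y}(X)\big)-\bar z=\alpha(z-\bar z)+\beta(z^\circ-\bar z). \tag{9}$$

*Proof.* Put $x=v-m$, $x^\circ=v^\circ-m$ and $U_i(r)=\int_0^r(u_i(m_i+r')-\bar u_i)\,dr'$. Since $Lm+p=-\bar u$, the negative log-density of $(x,x^\circ)$ is, up to a constant,
$$\tfrac12x^\top Lx+\tfrac12x^{\circ\top}Lx^\circ+\sum_i\big[U_i(x_i)+\tfrac12k_i(x_i^\circ)^2\big].$$
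Let $\xi=X-m$, so that $x=\alpha\xi-\beta Y$ and $x^\circ=\beta\xi+\alpha Y$. This rotation preserves Lebesgue measure and the sum of the two network terms. Given $Y=y$, the negative log-density of $\xi$ is therefore, up to a constant,
$$\tfrac12\xi^\top L\xi+\sum_i\big[U_i(\alpha\xi_i-\beta y_i)+\tfrac12k_i(\beta\xi_i+\alpha y_i)^2\big].$$
The derivative of the $i$th bracket is $u_i^{t,y}(m_i+\xi_i)-\bar u_i$. This identifies the conditional law with (4). Substitution gives (9), which also shows that the conditional second moments are finite almost surely. ∎

Take $u^\circ=u^*$. Its mean $\bar z$ minimizes $\ell$ on $\mathcal Z$, so the term linear in $z-\bar z$ has zero expectation under every admissible policy. Independence and (9) then give
$$\boxed{\ \mathbb E_Y\,J(u^{t,Y})=\cos^2t\;J(u)+\sin^2t\;J^*.\ } \tag{10}$$
On average, a small change in each actor closes the fraction $\sin^2t$ of the global optimality gap. The random vector $Y$ is only a device of the proof, and the agents need not know it.

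### C. No Spurious Local Minima

We allow a general $C^2$ stage cost satisfying
$$2A\preceq\nabla^2\ell\preceq2\chi A \tag{11}$$
for some $A\succ0$ and $\chi\ge1$. The quadratic cost (2) has $\chi=1$. Let $J_0=\min_{\mathcal Z}\ell$ be the optimal cost without noise.

**Theorem 2.** *Suppose the grid is matched and the actors are affinely closed. Every local minimum $\theta$ of finite cost satisfies*
$$J(\theta)-J_0\le\frac{2\chi^2}{1+\chi}\,(J^*-J_0).$$
*In particular, for the quadratic cost (2), $J(\theta)=J^*$.*

*Proof.* Let $\bar z$ minimize $\ell$ on $\mathcal Z$. Put
$$e(\zeta)=\ell(\bar z+\zeta)-J_0-\nabla\ell(\bar z)^\top\zeta,\qquad |\zeta|_A^2=\zeta^\top A\zeta.$$
Every admissible policy has its mean in $\mathcal Z$, so $J-J_0=\mathbb E\,e(z-\bar z)\ge0$. By (11),
$$|\zeta|_A^2\le e(\zeta)\le\chi|\zeta|_A^2,\qquad \zeta^\top\nabla e(\zeta)\ge e(\zeta)+|\zeta|_A^2\ge(1+1/\chi)\,e(\zeta).$$
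Integrating along rays gives $e(\alpha\zeta)\le\alpha^{1+1/\chi}e(\zeta)$ for $0\le\alpha\le1$.

Let $u$ be the policy at $\theta$, and let $\hat u$ be any admissible competitor. Write $\Delta=J(u)-J_0$ and $\hat\Delta=J(\hat u)-J_0$. Choose $u^\circ$ with mean $\bar z$ and with the gain that Theorem 1 assigns to $\hat u$. Then $\mathbb E|z^\circ-\bar z|_A^2\le\hat\Delta$.

The vector $z^\circ-\bar z$ is centered and independent of $z$. Lemma 1 and Taylor's inequality therefore give
$$\mathbb E_YJ(u^{t,Y})-J_0\le\mathbb E\,e\big(\alpha(z-\bar z)\big)+\chi\beta^2\hat\Delta\le\alpha^{1+1/\chi}\Delta+\chi\beta^2\hat\Delta. \tag{12}$$

By (8), continuity of the $\Psi_i$, and local minimality, there is $c>0$ such that $J(u^{t,y})\ge J(u)$ whenever $t>0$ is small and $|y|\le c/t$. The variable $|Y|$ is at most $|v-m|+|v^\circ-m|$, which is square integrable and does not depend on $t$. Hence $\mathbb P(|Y|>c/t)=o(t^2)$, and the left side of (12) is at least $(1-o(t^2))\Delta$.

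Subtract $\Delta$, divide by $t^2$, and let $t\to0$. The result is $\tfrac12(1+1/\chi)\Delta\le\chi\hat\Delta$. Taking the infimum over $\hat u$ completes the proof. ∎

From here on, the cost is again (2).

### D. Global Guarantee for SNA Training

The next theorem allows both truncation and mismatch. Define
$$\rho=\frac{w}{w+d},\qquad \eta=(\kappa+1)\rho^{\kappa+1}.$$

**Theorem 3.** *Let Assumption 1 hold, and let $\theta$ be a regular parameter of affinely closed actors. Suppose that $|g(\theta)|\le\varepsilon\sqrt N$ and that every eigenvalue of the Jacobian $Dg(\theta)$ has real part at least $-\varepsilon$. Then*
$$\frac1N\Big(J(\theta)-\inf_{u\in\mathcal U}J(u)\Big)\le C(\varepsilon+\eta+\delta).$$
*If $\delta=0$, the infimum may be taken over all policies. Conversely, any regular parameter that realizes the matched optimum $u^*$ satisfies both hypotheses with $\varepsilon=C(\eta+\delta)$.*

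The proof is in Appendix A. An equilibrium of (5) is unstable if its Jacobian $Dg$ has an eigenvalue with negative real part. Thus every regular stable equilibrium satisfies the bound with $\varepsilon=0$. On a matched grid, a radius of order $\log(1/\epsilon)$ gives a gap of at most $\epsilon$ per agent at every such equilibrium. No discount factor or bound on neighborhood growth is involved.

### E. Exact Robustness to Mismatch

With mismatch, the stationary law no longer has the form (4). Nevertheless, nonlinear policies gain nothing when the mismatch is small.

**Theorem 4.** *Under Assumption 1, there is $\delta_0>0$, depending only on $d$ and $B$, with the following property. If $\delta\le\delta_0$, every non-affine $u\in\mathcal U$ costs strictly more than the affine policy in $\mathcal U$ that has the same means and the gains $k_i=\mathbb E\,u_i'(v_i)$.*

The proof is in Appendix B.

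## V. Case Study

### A. Influence of Matching

Large mismatch can invalidate Theorem 2. Take three buses, with a line of susceptance $99$ between buses 1 and 2 and a line of susceptance $1$ between buses 1 and 3. Set
$$p=0,\quad (d_1,d_2,d_3)=(0,0,1),\quad S=\operatorname{diag}(1,0,6),\quad M=\operatorname{diag}(1,\lambda,\lambda^2).$$
Only bus 1 is controlled, by the affinely closed actor $u_1=kv_1+b$. The stage cost is $30000(v_1-v_2)^2+u_1^2$. The best offset is $b=0$ for every stabilizing $k$.

For $k>-1/2$, the matrix $P=L+ke_1e_1^\top$ is positive definite. The stationary covariance satisfies $\Sigma\preceq36P^{-1}$ and
$$(P\Sigma)_{ii}=S_{ii}^2,\qquad (P\Sigma)_{ij}=-\frac{M_{ii}}{M_{jj}}(P\Sigma)_{ji}\quad(i<j).$$
As $\lambda\to\infty$, $P\Sigma$ becomes lower triangular with diagonal $(1,0,36)$. These conditions determine a symmetric $\Sigma$ uniquely. Indeed, for the difference $\Sigma'$ of two solutions, $P\Sigma'$ is nilpotent and similar to a symmetric matrix. Direct multiplication verifies the solution
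$$\Sigma=\frac{e_1e_1^\top}{100+k}+\frac{36\,hh^\top}{(1+k)(1+2k)},\qquad h=(1,1,1+k)^\top.$$
The cost therefore converges, locally uniformly in $k$, to
$$J_\infty(k)=\frac{30000+k^2}{100+k}+\frac{36k^2}{(1+k)(1+2k)}.$$

| $k$ | $-0.1$ | $0$ | $1$ | $100$ |
|---|---|---|---|---|
| $J_\infty(k)$ | $300.8$ | $300.0$ | $303.0$ | $217.7$ |

On $[-0.1,1]$ we have $J_\infty>297$. For large $\lambda$, this interval thus contains an interior local minimum that is not global. The strict inequalities survive small perturbations that make $Q$ and $S$ positive definite and all $d_i$ positive.

### B. Influence of the Skip Connection

Consider ReLU actors with two hidden layers and no skip connection. If all weights and biases of the second layer are negative, each actor equals its output bias throughout a neighborhood of these parameters. Optimizing the output biases gives a local minimum with zero gains. By Theorem 1, it is not global, even on a matched grid.

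### C. Scope of the Results

Theorems 1 and 2 use only the form (4), with $L$ symmetric and positive definite. They therefore apply to other networks with such a stationary law. One example is the linearized lossless swing model with a reference bus, local angle feedback, and independent noises with intensities proportional to damping.

The model is narrower than the simulations in [1]. It is linearized and of reduced order, and its actors are unsaturated, memoryless functions of local voltage. The discontinuous reward in [1] is not covered. Theorem 3 describes where ideal training can stop, and does not bound critic estimation error or training time.

## VI. Conclusion

On matched grids with quadratic cost, the decentralized voltage control problem has no spurious local minima over neural actors with a skip connection. The optimum is an affine droop law, and regular stable equilibria of network-aware training approach its cost exponentially fast in the training radius. This supplies, for the model studied here, the link between local training and global welfare that motivates the SNA framework. Extensions to saturation and to controllers with memory remain open.

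## Appendix A: Proof of Theorem 3

An overbar marks processes and costs in the matched system driven by the same Brownian motion. We write $\|\cdot\|_r$ for the $L^r$ norm. Constants may depend on $r$, of which only finitely many values are used.

**Step 1: Green's function.** Let $L_0=\mathcal L+dI$, $G=L_0^{-1}$ and $\hat G=I+G$. The matrix $\Pi=I-\mathcal L/w$ is symmetric and stochastic, and moves at most one hop. We have
$$G=(w+d)^{-1}\sum_{n\ge0}\rho^n\Pi^n.$$
Write $i\nsim j$ when $j\notin\mathcal N_i^\kappa$. Two walks that together join such a pair have total length greater than $\kappa$. Consequently,
$$\sum_j\hat G_{ij}\le C,\qquad \sum_{j:\,j\nsim i}(\hat G^2)_{ij}\le C\eta,\qquad \sum_{i,j:\,i\nsim j}\hat G_{ki}\hat G_{kj}\le C\eta. \tag{13}$$
Also, $0\le\hat G\le\hat G^2$ entrywise.

Suppose that $M\dot\xi=-(\mathcal L+D(t))\xi+h(t)$ and $\xi(0)=0$, where $D(t)\succeq dI$ is diagonal, bounded and possibly random. Taking absolute values entrywise gives $M\frac{d}{dt}|\xi|\le-L_0|\xi|+|h|$. The matrix $e^{-tM^{-1}L_0}M^{-1}$ is nonnegative and integrates to $G$. Minkowski's inequality therefore yields
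$$\sup_t\|\xi_j(t)\|_r\le\sum_kG_{jk}\sup_t\|h_k(t)\|_r. \tag{14}$$

**Step 2: Moments.** Start (1) at zero. Let $O$ solve
$$M\,dO=-L_0O\,dt+\sqrt2M^{1/2}S\,dW,\qquad O(0)=0.$$
The processes $O$ and $O-\bar O$ are centered Gaussian, with covariances at most $4G$ and $\delta^2G$.

Put $b_i(x)=d_ix+u_i(x)$, and form $D(t)$ from difference quotients of the $b_i$. Then $v-O$ satisfies the equation of Step 1 with forcing $-p-b(O)+dO$. Likewise, $(v-\bar v)-(O-\bar O)$ satisfies it with forcing $-(D-dI)(O-\bar O)$. By (14), uniformly in time,
$$\|v_j\|_r\le C,\qquad \|v_j-\bar v_j\|_r\le C\delta. \tag{15}$$
The second bound uses only the slope limits. These limits also make (1) contractive, so expected stage costs converge to stationary costs. It follows that
$$\big|\sqrt{J(u)}-\sqrt{\bar J(u)}\big|\le C\delta\sqrt N\qquad(u\in\mathcal U). \tag{16}$$

**Step 3: Derivatives.** Let $\partial_i$ denote a derivative in one coordinate of $\theta_i$. The process $\partial_iv$ satisfies the equation of Step 1 with $D_{kk}=b_k'(v_k)$. Its forcing is supported at $i$ and bounded in $L^r$. Thus $\|\partial_iv_j\|_r\le CG_{ji}$.

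The process $\partial_i\partial_lv$ satisfies the same equation, with forcing
$$-h_k=u_k''\,\partial_iv_k\,\partial_lv_k+1_{k=i}(\partial_iu_k')\partial_lv_k+1_{k=l}(\partial_lu_k')\partial_iv_k+1_{k=i=l}\,\partial_i\partial_lu_k.$$
Hölder's inequality gives $\|h_k\|_r\le C\hat G_{ki}\hat G_{kl}$. Applying (14) and the chain rule to the stage cost, we get
$$|\partial_iJ_j|\le C\hat G_{ji},\qquad |\partial_i\partial_lJ_j|\le C\sum_k\hat G_{jk}\hat G_{ki}\hat G_{kl}. \tag{17}$$
These estimates are first obtained at finite times. One more differentiation bounds the third derivatives uniformly in time near $\theta$. By Arzelà–Ascoli, the stationary costs are $C^2$ and inherit (17).

Now subtract the matched derivative equations from the unmatched ones. By (15), each coefficient changes by at most $C\delta$ in $L^r$. Hence $\partial_i(v-\bar v)$ has forcing bounded by $C\delta\hat G_{ki}$, and
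$$\|\partial_i(v_j-\bar v_j)\|_r\le C\delta(\hat G^2)_{ji}.$$
The forcing for $\partial_i\partial_l(v-\bar v)$ is then bounded by
$$C\delta\Big[(\hat G^2)_{ki}(\hat G^2)_{kl}+\sum_nG_{kn}\hat G_{ni}\hat G_{nl}\Big].$$
So (17) holds for $J_j-\bar J_j$, with $C\delta$ in place of $C$ and $\hat G^2$ in place of $\hat G$.

Let $H=\nabla^2\bar J(\theta)$ and $E=Dg(\theta)-H$. We have
$$g_i-\nabla_{\theta_i}\bar J=\nabla_{\theta_i}(J-\bar J)-\sum_{j\nsim i}\nabla_{\theta_i}J_j.$$
By (13), each entry of this vector is at most $C(\eta+\delta)$ in absolute value. So is each absolute row sum and column sum of $E$. Therefore
$$|g-\nabla\bar J|\le C(\eta+\delta)\sqrt N,\qquad \|E\|\le C(\eta+\delta). \tag{18}$$
If $\theta$ realizes $u^*$, then $\nabla\bar J=0$ and $H\succeq0$. Thus (18) proves the converse statement.

**Step 4: Bounds on the optimum.** Write $u^*(v)=\bar u+K(v-m)$ and $\Sigma=(L+K)^{-1}$. Its gains are nonnegative, so $\Sigma\preceq I/d$. The identity $k_i\Sigma e_i=e_i-\Sigma Le_i$ gives $k_i|\Sigma e_i|\le C$. For $i\in\mathcal A$, equation (7) gives $|\Sigma e_i|\ge1/C$. Hence $k_i\le C$.

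Comparison with the zero policy gives $J^*\le CN$. It follows that $|m|^2+|\bar u|^2\le CN$.

**Step 5: Differentiating the identity.** Apply Lemma 1 in the matched system, with $u^\circ=u^*$ and $u$ the policy at $\theta$. Let $\theta(t)$ be the random parameter obtained by inserting (8), with $y=Y$, into the maps $\Psi_i$. Put $x=v-m$ and $x^\circ=v^\circ-m$.

On the event $\mathcal E_t=\{|x|,|x^\circ|\le t^{-1/4}\}$, we have $\beta Y=tx^\circ-t^2x+o(t^2)$, and uniformly
$$\theta(t)=\theta+t\vartheta_1+t^2\vartheta_2+o(t^2).$$
The $i$th block of $\vartheta_1$ is $x_i^\circ$ times a deterministic vector of norm at most $C$. The $i$th block of $\vartheta_2$ has norm at most
$$C\big(1+|m_i|+|\bar u_i|+|x_i|+|x_i^\circ|^2\big).$$
By (15) and Step 4,
$$0\preceq\Gamma:=\mathbb E[\vartheta_1\vartheta_1^\top]\preceq CI,\qquad |\mathbb E\vartheta_2|\le C\sqrt N.$$

All moments are finite, so $\mathbb P(\mathcal E_t^c)=o(t^2)$. Symmetry of $x^\circ$ gives $\mathbb E[\vartheta_11_{\mathcal E_t}]=0$. In (10), expand $\bar J$ to second order on $\mathcal E_t$, and use $\bar J\ge0$ on its complement. Dividing by $t^2$ and letting $t\to0$ gives
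$$\bar J(\theta)-J^*\le-\nabla\bar J(\theta)^\top\mathbb E\vartheta_2-\tfrac12\operatorname{tr}(H\Gamma). \tag{19}$$
By (18), the first term on the right is at most $CN(\varepsilon+\eta+\delta)$.

**Step 6: From stability to curvature.** We use the Schur-form argument for nearly Hermitian matrices [19]. Write $Dg=U(\Lambda+\Xi)U^*$, with $U$ unitary, $\Lambda$ diagonal and $\Xi$ strictly upper triangular. Since $H$ is symmetric, the Frobenius norms satisfy
$$\|\Xi+\Xi^*\|_F=\|\Xi-\Xi^*\|_F\le\|E-E^\top\|_F\le2\|E\|_F.$$
Taking Hermitian parts gives $H=U(\operatorname{Re}\Lambda)U^*+E'$, with $\|E'\|_F\le2\|E\|_F$. These matrices have dimension at most $BN$, so
$$-\operatorname{tr}(H\Gamma)\le\varepsilon\operatorname{tr}\Gamma+2\|E\|_F\|\Gamma\|_F\le CN(\varepsilon+\eta+\delta).$$

Thus $\bar J(\theta)-J^*\le CN(\varepsilon+\eta+\delta)$, which proves the matched case. Finally, $\bar J(\theta)$ and $J^*$ are at most $CN$. By (16), $J(\theta)\le\bar J(\theta)+C\delta N$, and $J(u)\ge J^*-C\delta N$ for all $u\in\mathcal U$. This proves the general case. ∎

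## Appendix B: Proof of Theorem 4

Replace $v$ by $M^{1/2}v$ and $u$ by $M^{-1/2}u$, and rename the coefficients. The policies remain decentralized, and the dynamics become
$$dv=-F(v)\,dt+\sqrt2S\,dW,\qquad F=Lv+p+u=\nabla V_u.$$
Here $I/C\preceq\nabla F\preceq CI$ almost everywhere. Put $T=SS^\top$, so that $\|T-I\|\le3\delta$, and assume $\delta\le1/6$. We write $\|\cdot\|_*$ for the nuclear norm.

**Step 1: The score.** Let $\nu$ be the stationary law. Let $\mathcal H$ be the closure in $L^2(\nu)$ of the gradients of smooth compactly supported functions.

We use the following result of Bogachev and Röckner [20]. Suppose a probability measure solves a stationary Fokker–Planck equation with a constant nondegenerate diffusion matrix and a drift that is square integrable under that measure. Then it has a density whose square root is in $H^1$, and its score $s=-\nabla\log\nu$ belongs to $\mathcal H$.

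By a cutoff argument, $\mathcal H$ also contains $F$ and every affine field with a symmetric linear part. Integration by parts gives
$$F-Ts\perp\mathcal H,\qquad \Omega s\perp\mathcal H\quad\text{for every antisymmetric }\Omega. \tag{20}$$

Let $x=v-\mathbb Ev$ and $\Sigma=\mathbb E[xx^\top]$. The transition semigroup $\mathcal P_t$ contracts Lipschitz constants at rate $1/C$. Hence
$$\operatorname{Var}\phi=2\int_0^\infty\mathbb E\big[(\nabla\mathcal P_t\phi)^\top T\,\nabla\mathcal P_t\phi\big]dt\le C\operatorname{Lip}(\phi)^2.$$
Thus $\Sigma$ and $\operatorname{Cov}F$ are at most $CI$. Stationarity gives $\mathbb E[(a^\top x)(a^\top F)]=a^\top Ta$ for every $a$. By Cauchy–Schwarz, $\Sigma\succeq I/C$.

Define the non-Gaussian part of the score by
$$\zeta=s-\Sigma^{-1}x\in\mathcal H,\qquad Z=\mathbb E[\zeta\zeta^\top],\qquad \omega=\operatorname{tr}Z.$$
Note that $\mathbb E[\zeta x^\top]=0$. We show that linearization saves at least $\omega/C$, while all mismatch terms are at most $C\delta\omega$.

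**Step 2: Decomposing the drift.** Let $P$ be the symmetric solution of $P\Sigma+\Sigma P=2T$. The formula $P=2\int_0^\infty e^{-t\Sigma}Te^{-t\Sigma}dt$ gives
$$I/C\preceq P\preceq CI,\qquad \|P\Sigma-I\|\le C\delta.$$
The matrix $T-P\Sigma$ is antisymmetric, so (20) gives $F-P\Sigma s\perp\mathcal H$. Therefore
$$e:=F-Px-\zeta$$
is the orthogonal projection of $(P\Sigma-I)\zeta$ onto $\mathcal H$. In particular, $\|e\|_2\le C\delta\sqrt\omega$.

Testing this projection against symmetric linear fields shows that $X=\mathbb E[ex^\top]$ is antisymmetric. By (20), the matrix
$$\mathbb E[es^\top]=X\Sigma^{-1}+\mathbb E[e\zeta^\top]$$
is symmetric. Hence
$$X\Sigma^{-1}+\Sigma^{-1}X=\mathbb E[\zeta e^\top-e\zeta^\top].$$
The integral formula for this Lyapunov equation gives $\|X\|_*\le C\delta\omega$.

Let $K=\operatorname{diag}(\mathbb Eu_i')$. Integration by parts now gives
$$P_1:=L+K=\mathbb E[Fs^\top]=P+Z+\mathbb E[es^\top],\qquad \|\mathbb E[es^\top]\|_*\le C\delta\omega. \tag{21}$$

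**Step 3: Comparing costs.** For symmetric $P'\succ0$, let $\Sigma_T(P')$ solve $P'\Sigma'+\Sigma'P'=2T$, and put
$$f_T(P')=\operatorname{tr}\big[(Q+(P'-L)R(P'-L))\,\Sigma_T(P')\big].$$
Since $\mathbb EF=0$, the affine policy $\tilde u(v)=\mathbb Eu+K(v-\mathbb Ev)$ has the same means as $u$. Its cost is $\ell(\mathbb Ez)+f_T(P_1)$.

For the original policy, $\Sigma=\Sigma_T(P)$ and $u-\mathbb Eu=(P-L)x+\zeta+e$. Expanding the control cost and using the bounds on $X$ and $e$ gives
$$J(u)\ge\ell(\mathbb Ez)+f_T(P)+\operatorname{tr}(RZ)-C\delta\omega. \tag{22}$$

Every $P'$ on the segment from $P$ to $P_1$ satisfies $I/C\preceq P'\preceq CI$. The function $f_T$ is linear in $T$, and $f_I$ is given by (6). Differentiating the Lyapunov equation in a symmetric direction $H$ therefore gives
$$\big|Df_T(P')[H]-\operatorname{tr}\big[(R-P'^{-1}\tilde QP'^{-1})H\big]\big|\le C\delta\|H\|_*.$$
Here $P'^{-1}\tilde QP'^{-1}\succeq I/C$. Integrating along the segment and using (21), we obtain
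$$f_T(P_1)-f_T(P)\le\operatorname{tr}(RZ)-\omega/C+C\delta\omega.$$
Together with (22), this yields
$$J(u)-J(\tilde u)\ge(1/C-C\delta)\,\omega.$$

For $\delta$ below a constant $\delta_0(d,B)$, the right side is positive unless $\omega=0$. If $\omega=0$, then $\zeta=e=0$ and $\nu$ is Gaussian. In that case $F=Px$, so $u$ is affine. ∎
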